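# ON MODEL-FREE FEATURE SELECTION BY ALL INVERSE MOMENTS WHEN THE PRECISION MATRIX CANNOT BE ESTIMATED

Claude

*Autonomous unpublished manuscript*

Marginal sliced inverse regression selects features by correlating slices of the response with the coordinates of $\Sigma^{-1}\mathbf x$. Its theory uses only the first inverse moment and requires a structured precision matrix $\Sigma^{-1}$. We remove both restrictions. For any well-conditioned sub-Gaussian design, we compute a matrix $W$ of bounded operator norm for which the population matrix $\Sigma W-I$ has entries of order $(\log p/n)^{1/2}$, although $\Sigma^{-1}$ itself cannot be estimated. We then consider a marginal utility that contains the inverse moments of all orders. For normal predictors, a polynomial-time procedure recovers the active set exactly once every active utility exceeds a constant multiple of $\log p/n$. There is no further condition on the link, the structural dimension or the number of active predictors. This threshold is optimal even when $\Sigma$ is known.

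*Key words and phrases.* Directional regression, marginal coordinate test, minimax optimality, precision matrix, sufficient dimension reduction.

## 1. Introduction.

Let $Y$ be a response and let $\mathbf x=(X_1,\dots,X_p)^T$ be a centered predictor with covariance $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$. The active set $\mathcal A$ is the smallest index set such that $Y\perp\!\!\!\perp\mathbf x\mid\mathbf x_{\mathcal A}$, and $a=|\mathcal A|$. Model-free feature selection seeks $\mathcal A$ without a model for $Y$ given $\mathbf x$.

Yu, Dong and Shao (2016), henceforth YDS, gave a one-stage solution for $p$ exponential in a power of $n$. Building on sliced inverse regression (SIR) [Li (1991)] and the marginal coordinate test [Cook (2004)], they measure how the mean of
$$Z_k=\mathbf e_k^T\Omega\mathbf x$$
varies with $Y$. The variable $Z_k$ is the rescaled residual of $X_k$ on the other predictors, so correlation is taken into account. If $\mu$ is the smallest active utility, their Dantzig selector version needs $n\gg\|\Omega\|_1^2a^2\log p/\mu^2$, where $\|\Omega\|_1$ is the largest absolute column sum. Their plug-in version needs a sparse $\Omega$. With normal predictors, both miss every regression that is even in $\mathbf x$. YDS ask for extensions to sliced average variance estimation (SAVE), to directional regression (DR) and to fused slicing schemes.

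A more basic question lies behind these. A statistician who knew $\Omega$ could examine each $Z_k$ for dependence on $Y$ of any form, and would need only $n\asymp\log p/\mu$ observations. When $p\gg n$ and $\Omega$ is unstructured, not even one entry of $\Omega$ can be estimated consistently [Ren et al. (2015)]. What does this ignorance cost?

The available answers mainly concern the first moment.

- For linear models, multi-stage methods reach the oracle order [Zhang (2013)].
- For single index models, Neykov, Lin and Liu (2016) obtain optimal support recovery when $\Sigma=I$, and Neykov, Liu and Cai (2016) do so under an irrepresentable condition.
- Lin, Zhao and Liu (2019) and Tan, Shi and Yu (2020) obtain optimal estimation rates for sparse SIR.

These methods can avoid $\Omega$ because the first inverse moment solves a sparse linear system. Higher moments are nonlinear in $Z_k$. Methods that use them have typically assumed independent predictors [Andoni et al. (2014), Chen et al. (2025)] or residuals that can be estimated [Fan, Feng and Xia (2020)].

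We show that, for well-conditioned normal designs, ignorance of $\Omega$ costs only a constant factor, at all orders at once. There are two ingredients. The first is a substitute for $\Omega$ that inverts the *population* covariance entrywise and has bounded operator norm. It already yields marginal SIR, SAVE and DR for sub-Gaussian designs with no sparsity in $\Omega$. The second is a contraction principle. The operator norm bound prevents the substitute from biasing many nonlinear utilities at the same time, so each refit halves a bound on the number of selection errors.

Several ideas come from elsewhere. Javanmard and Montanari (2014) invert the *sample* covariance entrywise without sparsity, which suffices for a correctly specified linear model. Our construction uses approachability [Blackwell (1956)] with exponential weights [Freund and Schapire (1999)]. Replacing an unlearnable object by one that passes a family of tests is the theme of multicalibration [Hébert-Johnson et al. (2018)]. The refitting follows the spirit of Zhang (2013).

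Section 2 defines the utility. Section 3 constructs the substitute precision matrix. Section 4 contains the main theorem and a matching lower bound, and Section 5 discusses limitations. The theorems are proved in the Appendix.

## 2. The principle of the marginal utility.

Write $\mathcal I=\{1,\dots,p\}$, with $p\ge3$, and $\lambda=(\log p/n)^{1/2}$. For matrices, $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the operator, Frobenius and largest-entry norms. We always assume the following.

**(D1)** For a known $\kappa\ge1$, the eigenvalues of $\Sigma$ lie in $[\kappa^{-1},\kappa]$, and $E\exp(b^T\mathbf x)\le\exp(\kappa\|b\|^2/2)$ for all $b\in\mathbb R^p$.

The letters $c$ and $C$, with or without indices, denote positive constants that depend only on $\kappa$.

The response enters through a function $\tau(y,\theta)$ with $|\tau|\le1$ and a probability measure $\pi$ for $\theta$. Both are chosen by the user. There are three natural choices.

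- For slices $J_1,\dots,J_H$, take $\theta$ uniform on $\{\pm1\}^H$ and $\tau(y,\theta)=\theta_\ell$ for $y\in J_\ell$.
- Mixing such choices over $H$ gives a fused scheme.
- Taking $\tau(y,\theta)=I(y\le\theta)$, where $\pi$ has a positive density on $\mathbb R$, gives cumulative slicing [Zhu, Zhu and Feng (2010)].

No constant below depends on this choice. Norms of functions of $\theta$ are taken in $L^2(\pi)$. For a vector $f$ whose entries are numbers or such functions, put
$$\|f\|^2=\sum_k\|f_k\|^2,\qquad\|f\|_1=\sum_k\|f_k\|,\qquad\|f\|_{(s)}=\max_{|K|\le s}\|f_K\|.$$

Let $u(\theta)=E\{\tau(Y,\theta)\mathbf x\}$ and $\alpha=\Omega u$. For $0<t\le1$, define
$$h_t(z,\sigma^2)=t^{-2}\{\exp(itz+t^2\sigma^2/2)-1-itz\},$$
and let $h_0(z,\sigma^2)=(\sigma^2-z^2)/2$ be its limit. Put
$$r_k(\theta,t)=E\{\tau(Y,\theta)h_t(Z_k,\Omega_{kk})\}.$$
Let $\nu$ be Lebesgue measure on $[0,1]$ plus a unit mass at zero. Our utility is
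$$m_k=\|\alpha_k\|^2+\|r_k\|^2,\tag{2.1}$$
where the last norm is that of $L^2(\pi\times\nu)$.

With slices, $\|\alpha_k\|^2$ is the YDS utility apart from the weights $1/\Pr(Y\in J_\ell)$. The mass at $t=0$ contributes the second inverse moment, on which the marginal SAVE test of Shao, Cook and Weisberg (2007) is based. The integral over $t$ contributes all higher moments.

**Proposition 2.1.** *Let $\mathbf x$ be normal. Then $m_k=0$ for $k\notin\mathcal A$. With cumulative slicing, the following are equivalent:*

(i) *$m_k=0$;*

(ii) *$Y$ is independent of $Z_k$;*

(iii) *for every real $\delta$, the law of $Y$ is unchanged when $\mathbf x$ is shifted by $\delta\mathbf e_k$ and the law of $Y$ given $\mathbf x$ is held fixed.*

PROOF. The variable $Z_k$ is independent of $\mathbf x_{-k}$. If $k\notin\mathcal A$, it is therefore independent of $Y$, which gives $m_k=0$.

Consider the entire function
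$$\psi_\theta(\delta)=E[\tau(Y,\theta)\{\exp(\delta Z_k-\delta^2\Omega_{kk}/2)-1\}].$$
Statement (i) says that, for almost every $\theta$, it vanishes on a segment of the imaginary axis. Statement (ii) says that it vanishes on the whole imaginary axis. The exponential is the likelihood ratio of the shift, so (iii) says that it vanishes on the real axis. Each is equivalent to $\psi_\theta\equiv0$. Right continuity extends this from almost every $\theta$ to every $\theta$. □

The coverage condition of YDS forces dependence between $Y$ and $Z_k$ for each active $k$. The next result shows that this dependence is automatic in large classes where their condition can fail.

**Proposition 2.2.** *Let $\mathbf x$ be normal, use cumulative slicing, and let $k\in\mathcal A$. Then $m_k>0$ in each of these cases:*

(a) *$Y$ follows a single index model with any link.*

(b) *$Y=f(\mathbf x)+\epsilon$ with $\epsilon$ independent of $\mathbf x$, and $f$ is a polynomial, a convex function, or a sum of square integrable functions of single predictors.*

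(c) *For each $\theta$, $\Pr(Y\le\theta\mid\mathbf x)$ is monotone in $X_k$.*

PROOF. Suppose that (iii) holds. In case (a), the shift moves the mean of the index. Completeness of the normal location family then makes $Y$ independent of $\mathbf x$, a contradiction.

In case (b), $f$ depends on its $k$th argument. If $f$ is polynomial or convex, then $|f(\mathbf x+\delta\mathbf e_k)|\to\infty$ almost surely, either as $\delta\to\infty$ or as $\delta\to-\infty$. The shifted laws of $Y$ are then not tight, contrary to (iii). If $f=\sum_jf_j(X_j)$, comparing characteristic functions near zero shows that $Ef_k(X_k+\delta)$ is constant in $\delta$. By completeness $f_k$ is constant, again a contradiction.

In case (c), monotonicity and equality of expectations show that shifts leave $\Pr(Y\le\theta\mid\mathbf x)$ unchanged almost surely. Hence $k\notin\mathcal A$. □

## 3. Marginal utilities with a substitute precision matrix.

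The basic construction takes four inputs: vectors $y_1,\dots,y_{n'}\in\mathbb R^q$, a $q\times p$ target matrix $\hat H$, a finite set $\mathcal C=-\mathcal C$ in the unit ball of $\mathbb R^q$, and a step size $\eta$. For $i=1,\dots,n'$, do the following.

1. Give each pair $(b,k)\in\mathcal C\times\mathcal I$ a probability $\rho_i(b,k)$ proportional to $\exp\{\eta\sum_{j<i}\ell_j(b,k)\}$.
2. Compute $Q_i=\sum_{b,k}\rho_i(b,k)\,b\,\mathbf e_k^T$ and its compact singular value decomposition $U_i\Delta_iV_i^T$. Set $W_i=-\kappa^2U_iV_i^T$, with $W_i=0$ if $Q_i=0$.
3. Record $\ell_i(b,k)=b^T(y_iy_i^TW_i-\hat H)\mathbf e_k$.

The output is
$$W=\frac1{n'}\sum_{i=1}^{n'}W_i.\tag{3.1}$$
The point of the second step is that $W_i$ satisfies the currently weighted constraint for every admissible covariance. The covariance therefore never has to be learned.

**Theorem 3.1.** *Assume (D1) and $n\ge C\log p$. Apply (3.1) to $n$ independent copies of $\mathbf x$, with $\hat H=I$, $\mathcal C=\{\pm\mathbf e_j:j\in\mathcal I\}$ and $\eta=\lambda$. Then $\|W\|_{op}\le\kappa^2$, and*
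$$\Pr\{\|\Sigma W-I\|_\infty\le C\lambda\}\ge1-C/p.$$

The matrix $W$ need not be close to $\Omega$. However, with $w_k=W\mathbf e_k$, the variable $w_k^T\mathbf x$ has nearly the same covariance as $Z_k$ with every small set of predictors.

This is enough for a plug-in method. Put $D(\theta)=E\{\tau(Y,\theta)(\mathbf x\mathbf x^T-\Sigma)\}$ and consider the following condition.

**(D2)** For every $\theta$, $\alpha(\theta)$ vanishes outside $\mathcal A$, and $\Omega D(\theta)\Omega$ vanishes outside $\mathcal A\times\mathcal A$.

Condition (D2) follows from the usual linear conditional mean and constant conditional variance assumptions. Define
$$m_k^D=\|\alpha_k\|^2+\|D\Omega\mathbf e_k\|^2.$$
With slices, $m_k^D>0$ exactly when the $k$th coordinate appears in the subspace targeted by SAVE and DR [Li and Wang (2007)]. From $n$ further observations, with $\tau_i=\tau(Y_i,\cdot)$, compute
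$$\hat u=\frac1n\sum_i\tau_i\mathbf x_i,\qquad\hat D=\frac1n\sum_i(\tau_i-\bar\tau)\mathbf x_i\mathbf x_i^T,\qquad\hat m_k^D=\|w_k^T\hat u\|^2+\|\hat Dw_k\|_{(s)}^2.$$

**Theorem 3.2.** *Assume (D1), (D2) and $n\ge C\log p$, and let $s\ge\max(a,1)$ be an integer. There are constants $C',C''$ such that, if $\min_{k\in\mathcal A}m_k^D\ge C''s\lambda^2$, then*
$$\Pr[\{k:\hat m_k^D\ge C's\lambda^2\}=\mathcal A]\ge1-C/p.$$
*If the terms involving $D$ and $\hat D$ are omitted, the same holds under the first half of (D2) alone.*

With $s=a$, marginal SIR and its second-order extension thus need $n\gtrsim a\log p/\mu$. Neither sparsity of $\Omega$ nor a bound on $\|\Omega\|_1$ is required.

## 4. Selection at the oracle sample size.

We now treat the full utility (2.1) for normal predictors and remove the factor $a$. Better estimation of each utility separately cannot do this. With unknown $\Sigma$, even one coefficient of a linear model carries in general an unavoidable error of order $a\log p/n$ [Ren et al. (2015), Cai and Guo (2017)]. Instead we construct estimates whose *total* squared error is governed by the number of mistakes in a working set.

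Split $4n$ observations into four parts of size $n$. Let $S$ be a working set and $s\ge1$ an integer, to be thought of as a bound on $|S\triangle\mathcal A|$. Put $R=\mathcal I\setminus S$ and $\varepsilon=s^{1/2}\lambda$. In Step $j$ below, all sample quantities, including the data matrix $X$, come from the $j$th part. Empty blocks are omitted.

*Step 1.* Let $\hat\Gamma=X_R^TX_S(X_S^TX_S)^{-1}$, and define $\hat H$ by $\hat Hf=f_R-\hat\Gamma f_S$. From $X_S$, choose a matrix $O$ whose columns form an orthonormal basis of the orthogonal complement of its column space. Let $y_1,\dots,y_{n-|S|}$ be the rows of $O^TX_R$, and let $\hat\Sigma_*$ be their sample second moment matrix. Apply (3.1) with $\eta=\varepsilon$ and
$$\mathcal C=\{z/(2s^{1/2}):z\in\mathbb Z^R,\ \|z\|^2\le4s\}.$$
Call the output $W_R$.

*Step 2.* Compute $\hat u$ as in Section 3. Let $\hat\alpha_R$ solve the Dantzig-type problem
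$$\min\|f\|_1\quad\text{such that}\quad\|\hat\Sigma_*f-\hat H\hat u\|_{(s)}\le C_1\varepsilon.\tag{4.1}$$
The entries of $f$ may be restricted to the span of the $n$ functions $\tau_i$.

*Step 3.* For $f$ indexed by $\mathcal I$ and $y$ indexed by $R$, define $\mathcal P(f,y)$ by
$$\mathcal P(f,y)_R=y,\qquad\mathcal P(f,y)_S=(X_S^TX_S)^{-1}\{(n-|S|-1)f_S-X_S^TX_Ry\}.$$
Set $\hat\alpha=\mathcal P(\hat u,\hat\alpha_R)$ and $w_k=\mathcal P(\mathbf e_k,W_R\mathbf e_k)$.

*Step 4.* With $\hat\sigma_k^2=n^{-1}\sum_i(w_k^T\mathbf x_i)^2$, put
$$\hat r_k(\theta,t)=\frac1n\sum_i\tau(Y_i,\theta)h_t(w_k^T\mathbf x_i,\hat\sigma_k^2),\qquad\hat m_k(S,s)=\|\hat\alpha_k\|^2+\|\hat r_k\|^2.$$

Let $s_0$ be the largest power of two not exceeding $c_0n/\log p$. Start from $S=\varnothing$. For $s=s_0,s_0/2,\dots,1$ in turn, update
$$S\leftarrow\{k:\hat m_k(S,s)\ge2C_2\lambda^2\}.\tag{4.2}$$
The final set is $\hat{\mathcal A}$. If (4.1) is ever infeasible, or if $|S|>2s_0$, return the empty set. The same data are used in every round, and neither $a$ nor $\mu$ is an input.

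The procedure runs in time polynomial in $n$ and $p$, given the inner products of the functions $\tau_i$. Although $\mathcal C$ is large, the weights $\rho_i(\cdot,k)$ factor over the coordinates of $z$. Hence $Q_i$ can be computed by dynamic programming over the coordinates, with the partial sum of squares as the state. The other operations are matrix decompositions, a second-order cone program and one-dimensional integrals.

**Theorem 4.1.** *There are constants $c_0,C_1,C_2,C_3$ with the following properties. Suppose that $\mathbf x$ is normal, (D1) holds and $n\ge C_3\log p$.*

(a) *If $a\le s_0$, then with probability at least $1-C/p$,*
$$\max_{|K|\le s}\sum_{k\in K}\{\hat m_k(S,s)^{1/2}-m_k^{1/2}\}^2\le C_2\,s\,\frac{\log p}n$$
*holds simultaneously for all $1\le s\le s_0$ and all $S$ with $|S\triangle\mathcal A|\le s$.*

(b) *If $\min_{k\in\mathcal A}m_k\ge C_3\log p/n$, then*
$$\Pr(\hat{\mathcal A}=\mathcal A)\ge1-C/p.$$

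Part (b) has no separate sparsity assumption. We show that $\sum_km_k\le C$ always holds, so the signal condition itself implies $a\le s_0$.

EXAMPLE 1. Let $Y\in\{0,1\}$ and $\tau(y,\theta)=y$. With $\phi$ the logistic function, let
$$g(\mathbf x)=\Pr(Y=1\mid\mathbf x)=\phi(T),\qquad T=a^{-1/2}\sum_{j\in\mathcal A}(X_j^2-\Sigma_{jj}).$$
The structural dimension is $a$, and every marginal SIR utility is zero by symmetry. For $k\in\mathcal A$, Stein's identity gives
$$-r_k(\theta,0)=\tfrac12E\,\partial_k^2g=a^{-1/2}E\phi'(T)+O(1/a).$$
Since $ET^2\le2\kappa^2$, we have $m_k\ge c/a$ for $a\ge C$. Theorem 4.1 therefore recovers $\mathcal A$ from $O(a\log p)$ observations, for every $\Sigma$ allowed by (D1).

The threshold in Theorem 4.1 cannot be lowered by knowing $\Sigma$ or by using unlimited computation.

**Theorem 4.2.** *Fix any normal design satisfying (D1), and take $\tau(y,\theta)=y$ for $Y\in\{0,1\}$. Let $p\ge32$, $1\le a\le p/2$, $0<\mu\le c/a$ and $n\le c\log p/\mu$. For every selector based on $4n$ observations, there is a regression with $|\mathcal A|=a$ and $\min_{k\in\mathcal A}m_k\ge\mu$ under which it errs with probability at least $1/2$.*

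## 5. Discussions.

For well-conditioned normal designs, marginal model-free selection needs no structure in the precision matrix. Its minimax sample size is of order $\log p/\mu$ whether or not $\Sigma$ is known. The same theorem covers first, second and higher inverse moments, and all fused slicing schemes.

There are three limitations. First, Theorem 4.1 uses normality. For other designs we prove only Theorem 3.2, which has an extra factor $a$ and assumes sub-Gaussian tails in all directions, whereas YDS assume them coordinatewise.

Second, an active predictor can have $m_k=0$, as in $Y=\operatorname{sgn}(X_1X_2)$ with $\Sigma=I$. Theorem 3.2 covers this example. A polynomial-time method for such interactions of every order would learn sparse parities with noise, for which no such algorithm is known [see Valiant (2015)].

Third, the constants depend on $\kappa$ and have not been optimized, and we make no claim about finite sample performance.

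## APPENDIX: PROOFS OF THEOREMS

We begin with four lemmas. Bernstein's inequality, Gaussian concentration, covering arguments and norm bounds for Gaussian matrices are used in their standard forms [Vershynin (2018)].

**Lemma A.1.** *In (3.1), let the $y_i$ be i.i.d. and satisfy (D1) with covariance $\Sigma_*$, and let $\hat H$ be fixed. Suppose that $\|H\|_{op}\le\kappa$ and that $|b^T(\hat H-H)\mathbf e_k|\le\delta\le1$ on $\mathcal C\times\mathcal I$. Then $\|W\|_{op}\le\kappa^2$. If $\eta\le c$, then for every $L>0$, with probability at least $1-2p|\mathcal C|e^{-L}$,*
$$\max_{b,k}|b^T(\Sigma_*W-H)\mathbf e_k|\le2\delta+C\eta+\frac{2L}{n'\eta}.$$

PROOF. The norm bound holds for each $W_i$, and hence for their average. Let $E_i$ denote expectation given $y_1,\dots,y_{i-1}$, and put $\bar\ell_i=E_i\ell_i=b^T(\Sigma_*W_i-\hat H)\mathbf e_k$. We have
$$\operatorname{tr}(Q_i^T\Sigma_*W_i)=-\kappa^2\operatorname{tr}(\Delta_iU_i^T\Sigma_*U_i)\le-\kappa\operatorname{tr}\Delta_i,\qquad|\operatorname{tr}(Q_i^TH)|\le\kappa\operatorname{tr}\Delta_i.$$
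It follows that $\sum_{b,k}\rho_i\bar\ell_i\le\delta$.

Given the past, $\ell_i$ is a product of two sub-Gaussian variables minus a bounded constant. Its subexponential norm is therefore at most $C$. For $\eta\le c$, this gives
$$E_ie^{\eta\ell_i}\le1+\eta\bar\ell_i+C\eta^2,\qquad E_ie^{\eta(\bar\ell_i-\ell_i)}\le e^{C\eta^2}.$$

Put $\Phi_i=\sum_{b,k}\exp(\eta\sum_{j\le i}\ell_j)$. Then $\Phi_0=p|\mathcal C|$ and $E_i\Phi_i\le\Phi_{i-1}(1+\eta\delta+C\eta^2)$. By Markov's inequality, each of the bounds
$$\max_{b,k}\sum_i\ell_i\le n'(\delta+C\eta)+L/\eta,\qquad\max_{b,k}\sum_i(\bar\ell_i-\ell_i)\le Cn'\eta+L/\eta$$
fails with probability at most $p|\mathcal C|e^{-L}$. Add them, divide by $n'$, replace $\hat H$ by $H$, and use $\mathcal C=-\mathcal C$. □

**Lemma A.2.** *Let $\zeta(\theta,t)$ be a random vector in $\mathbb C^q$. Suppose that, for every $(\theta,t)$, all its unit linear combinations have subexponential norm at most $C$. Let $\bar\zeta$ be the mean of $n$ independent copies. If $L\ge2$ and $q+L\le n$, then with probability at least $1-e^{-L}$,*
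$$\|\bar\zeta-E\zeta\|_{L^2(\pi\times\nu)}\le C\{(q+L)/n\}^{1/2}.$$

PROOF. Fix $(\theta,t)$. Bernstein's inequality and a $1/2$-net of the unit sphere give
$$(E\|\bar\zeta-E\zeta\|^L)^{1/L}\le C\{(q+L)/n\}^{1/2}.$$
Since $L\ge2$, Minkowski's integral inequality transfers this moment bound to the $L^2(\pi\times\nu)$ norm. Now apply Markov's inequality. □

The next two lemmas assume that $\mathbf x$ is normal. Put $\mathbf z=\Sigma_{\mathcal{AA}}^{-1/2}\mathbf x_{\mathcal A}$ and $v(w)=\Sigma_{\mathcal{AA}}^{-1/2}(\Sigma w)_{\mathcal A}$. The linear map $v(\cdot)$ has norm at most $\kappa^{1/2}$. The variable $w^T\mathbf x-v(w)^T\mathbf z$ is normal and independent of $(\mathbf z,Y)$. Therefore
$$E\{\tau h_t(w^T\mathbf x,w^T\Sigma w)\}=F\{v(w)\},\quad\text{where }F(v)=E\{\tau h_t(v^T\mathbf z,\|v\|^2)\}.\tag{A.1}$$
We view $F(v)$ as an element of $L^2(\pi\times\nu)$. In particular, $r_k=F\{v(\Omega\mathbf e_k)\}$ and $F(0)=0$.

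**Lemma A.3.** *Let $v$ and $v'$ be $\mathbb R^a$-valued functions on a finite measure space, with $\|v\|,\|v'\|\le C$. Then*
$$\int\|F(v)-F(v')\|^2\le C\Big\|\int(v-v')(v-v')^T\Big\|_{op}\tag{A.2}$$
*and*
$$\int\|F(v)-F(v')\|^2\le C\sup\|v-v'\|^2\,\Big\|\int(vv^T+v'v'^T)\Big\|_{op}.\tag{A.3}$$

PROOF. Let $I_j$ be the $j$th Wiener–Itô map for $\mathbf z$, so that $I_j/\sqrt{j!}$ is an isometry from symmetric tensors into $L^2$ [Janson (1997)]. Extend it to all tensors by symmetrization. Define the $L^2(\pi)$-valued operator $B_j(f)=E\{\tau I_j(f)\}/\sqrt{j!}$. By Bessel's inequality, its Hilbert–Schmidt norm is at most one. The Hermite generating function gives
$$F(v)=\sum_{j\ge2}i^jt^{j-2}B_j(v^{\otimes j})/\sqrt{j!}.$$

For vector-valued functions $y,y'$ and a matrix $M$,
$$\int(y^TMy')^2\le\sup\|y'\|^2\int\|M^Ty\|^2\le\sup\|y'\|^2\,\|M\|_F^2\,\Big\|\int yy^T\Big\|_{op}.$$
Summing over an orthonormal basis of $L^2(\pi)$ yields
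$$\int\|B_j(y\otimes y')\|^2\le\sup\|y'\|^2\,\Big\|\int yy^T\Big\|_{op}.$$

By telescoping, $v^{\otimes j}-v'^{\otimes j}$ is a sum of $j$ tensor products. Each has one factor $v-v'$ and $j-1$ factors equal to $v$ or $v'$. For (A.2), take $y=v-v'$. For (A.3), take $y$ to be one of the other factors, which exists because $j\ge2$. In both cases let $y'$ be the product of the remaining factors. The triangle inequality and the convergence of $\sum_jjC^j/\sqrt{j!}$ complete the proof. □

On a one-point space, (A.2) shows that $F$ is $C$-Lipschitz on balls of radius $C$. Next apply (A.3) with counting measure on $\mathcal I$, the vectors $v(\Omega\mathbf e_k)$ and $v'=0$. This gives $\sum_k\|r_k\|^2\le C$. Bessel's inequality gives $\|\Sigma^{-1/2}u(\theta)\|\le1$, so that $\|u\|,\|\alpha\|\le\kappa^{1/2}$. Hence
$$\sum_km_k\le C.\tag{A.4}$$

For a fixed $S$ with $|S|\le n/16$, put $\Gamma=\Sigma_{RS}\Sigma_{SS}^{-1}$ and $\Sigma_*=\Sigma_{RR}-\Gamma\Sigma_{SR}$. For a data matrix $X$ with $n$ rows, put
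$$G=X_S\Sigma_{SS}^{-1/2},\qquad G^+=(G^TG)^{-1}G^T,\qquad\mathbf E=X_R-X_S\Gamma^T.$$
Then $G$ and $G_*=\mathbf E\Sigma_*^{-1/2}$ are independent standard Gaussian matrices.

**Lemma A.4.** *Let $n\ge C$. Let $M_1,M_2$ be fixed matrices with operator norms at most $C$ and with $\|M_2\|_F^2\le Cn$. Put*
$$N=\{(n-|S|-1)(G^TG)^{-1}-I\}M_1-G^+\mathbf EM_2.$$

(a) *For all vectors $b,b'$,*
$$E(b^TNb')^2\le Cn^{-1}\|b\|^2(\|M_1b'\|^2+\|M_2b'\|^2).$$

(b) *There is an event $\mathcal G$ of probability at least $1-Ce^{-cn}$ on which $\|N\|_{op}\le C$. Let $\Psi\ge0$ be $C$-Lipschitz in Frobenius norm on this operator norm ball. Then on $\mathcal G$, outside an event of probability at most $e^{-L}$,*
$$\Psi(N)\le2[E\{\Psi(N)^2I(\mathcal G)\}]^{1/2}+C(L/n)^{1/2}.$$

PROOF. For a unit vector $b$, the reciprocal of $b^T(G^TG)^{-1}b$ is chi-squared with $n-|S|+1$ degrees of freedom. Thus $(n-|S|-1)b^T(G^TG)^{-1}b$ has mean one and variance $2/(n-|S|-3)$. Polarization gives the bound in (a) for the first term of $N$. Conditioning on $G$ gives it for the second.

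Let $\mathcal G$ be the event that the singular values of $G$ lie in $[n^{1/2}/2,2n^{1/2}]$ and $\|\mathbf EM_2\|_{op}\le Cn^{1/2}$. It has the stated probability, and $\|N\|_{op}\le C$ on it. For two points of $\mathcal G$, the identity $A^{-1}-\tilde A^{-1}=A^{-1}(\tilde A-A)\tilde A^{-1}$ gives
$$\|(G^TG)^{-1}-(\tilde G^T\tilde G)^{-1}\|_F\le Cn^{-3/2}\|G-\tilde G\|_F,\qquad\|G^+-\tilde G^+\|_F\le Cn^{-1}\|G-\tilde G\|_F.$$
So $\Psi(N)$ is a $Cn^{-1/2}$-Lipschitz function of $(G,G_*)$ on $\mathcal G$. Extend it to the whole space with the same Lipschitz constant. Since $\Pr(\mathcal G)\ge3/4$, Markov's inequality shows that the extension has a median at most $2[E\{\Psi^2I(\mathcal G)\}]^{1/2}$. Gaussian concentration about the median proves (b). □

PROOF OF THEOREM 3.1. Apply Lemma A.1 with $H=\hat H=I$, $\delta=0$ and $L=3\log p$. □

PROOF OF THEOREM 3.2. Condition on a matrix $W$ that satisfies the bounds of Theorem 3.1, and put $d_k=\Sigma w_k-\mathbf e_k$. Then $\|(d_k)_{\mathcal A}\|\le Cs^{1/2}\lambda$, and
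$$w_k^Tu-\alpha_k=d_k^T\alpha,\qquad Dw_k-D\Omega\mathbf e_k=D\Omega d_k.$$
By (D2), both right sides involve only $(d_k)_{\mathcal A}$. Also $\|\alpha(\theta)\|\le\kappa^{1/2}$ and $\|D(\theta)\Omega\|_{op}\le2\kappa^2$. Hence both have norm at most $Cs^{1/2}\lambda$.

Apply Lemma A.2, with $q=1$ and $L=4\log p$, to the variables $\tau$, $\tau w_k^T\mathbf x$, $X_jw_k^T\mathbf x$ and $\tau X_jw_k^T\mathbf x$. With probability at least $1-C/p$, all the quantities $w_k^T(\hat u-u)$ and all entries of $(\hat D-D)W$ then have norm at most $C\lambda$. Writing $\bar m_k=\|\alpha_k\|^2+\|D\Omega\mathbf e_k\|_{(s)}^2$, we obtain
$$\max_k|(\hat m_k^D)^{1/2}-\bar m_k^{1/2}|\le Cs^{1/2}\lambda.$$

For $k\notin\mathcal A$, we have $\bar m_k=0$. For $k\in\mathcal A$, we have $D\Omega\mathbf e_k=\Sigma f$ with $f$ supported on $\mathcal A$, and
$$\|(\Sigma f)_{\mathcal A}\|\ge\kappa^{-1}\|f\|\ge\kappa^{-2}\|\Sigma f\|.$$
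Thus $\bar m_k\ge\kappa^{-4}m_k^D$. Choose first $C'$ and then $C''$ large enough. The version without $D$ is contained in this argument. □

PROOF OF THEOREM 4.1. For part (a), fix $s\le s_0$, a set $S$ with $|S\triangle\mathcal A|\le s$, and a set $K$ with $|K|\le s$. Call an event *likely* if it has probability at least $1-Cp^{-5s}$. There are at most $p^{2s}$ choices for each of $S$ and $K$, and $\sum_{s\ge1}p^{-s}\le2/p$. By the triangle inequality, it therefore suffices to show that the event
$$\sum_{k\in K}(\|\hat\alpha_k-\alpha_k\|^2+\|\hat r_k-r_k\|^2)\le C\varepsilon^2\tag{A.5}$$
is likely.

We apply all concentration bounds at level $L=20s\log p$. This allows unions of up to $p^{15s}$ events, and $(L/n)^{1/2}\le C\varepsilon$. We have $|S|\le2s_0$. Taking $c_0$ small makes $\varepsilon$, $L/n$ and $|S|/n$ as small as needed. In particular, events that fail with probability at most $Ce^{-cn}$ are likely.

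Define $H$ by $Hf=f_R-\Gamma f_S$. The eigenvalues of $\Sigma_*=(\Omega_{RR})^{-1}$ lie in $[\kappa^{-1},\kappa]$. Since $H\Sigma H^T=\Sigma_*$, we have $\|H\|_{op}\le\kappa$. Define the population version of $\mathcal P$ by
$$\mathcal P^\circ(f,y)_R=y,\qquad\mathcal P^\circ(f,y)_S=\Sigma_{SS}^{-1}f_S-\Gamma^Ty.$$
Direct multiplication shows that
$$\{\Sigma\mathcal P^\circ(f,y)-f\}_S=0,\qquad\{\Sigma\mathcal P^\circ(f,y)-f\}_R=\Sigma_*y-Hf.\tag{A.6}$$
From $\Sigma\alpha=u$ we get $\alpha=\mathcal P^\circ(u,\alpha_R)$ and $\Sigma_*\alpha_R=Hu$. Finally, with $G$ and $\mathbf E$ taken from the third part of the data,
$$\{\mathcal P(f,y)-\mathcal P^\circ(f,y)\}_S=\Sigma_{SS}^{-1/2}N,\tag{A.7}$$
where $N$ is as in Lemma A.4 with $M_1=\Sigma_{SS}^{-1/2}f_S$ and $M_2=y$.

*The substitute matrix.* In the first part of the data, $(\hat\Gamma-\Gamma)^T=\Sigma_{SS}^{-1/2}G^+\mathbf E$ and $O^TX_R=O^T\mathbf E$. Given $X_S$, these two matrices are independent. So the $y_i$ are i.i.d. $N(0,\Sigma_*)$ and independent of $\hat H$.

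The bound $\|G^+\|_{op}\le2n^{-1/2}$ is likely. Given such a $G$, each $b^T(\hat H-H)\mathbf e_k$ is centered normal with variance at most $C/n$. An integer vector with $\|z\|^2\le4s$ is a sum of at most $4s$ signed coordinate vectors, so $p|\mathcal C|\le p(2p+1)^{4s}\le p^{9s}$. Hence Lemma A.1 applies with $\delta=C\varepsilon$ on a likely event.

Let $b_0$ be an $s$-sparse unit vector. Rounding $2s^{1/2}b_0$ toward zero gives $b\in\mathcal C$, supported within the support of $b_0$, with $\|b-b_0\|\le1/2$. It follows that $\|f\|_{(s)}\le2\max_{b\in\mathcal C}b^Tf$ for every real vector $f$. Thus it is likely that
$$\max_k\|(\Sigma_*W_R-H)\mathbf e_k\|_{(s)}\le C\varepsilon.\tag{A.8}$$

*The first moment.* Lemma A.2 shows that the bounds
$$\|H(\hat u-u)\|_{(s)}\le C\varepsilon,\qquad\|\Sigma_{SS}^{-1}(\hat u-u)_S\|_{(s)}\le C\varepsilon,\qquad\|\hat u_S\|\le C$$
are likely. Next, $(\hat\Gamma-\Gamma)\hat u_S=\mathbf E^TM$, where $M=(G^+)^T\Sigma_{SS}^{-1/2}\hat u_S$ is independent of $\mathbf E$ and satisfies $\|M\|\le Cn^{-1/2}$ on the events above. Given $M$, the norm of any $s$ entries of $\mathbf E^TM$ has second moment at most $Cs/n$ and is $Cn^{-1/2}$-Lipschitz in $G_*$. So $\|(\hat\Gamma-\Gamma)\hat u_S\|_{(s)}\le C\varepsilon$ is likely. By the standard bound for sample covariances, so is
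$$\max_{|J|,|J'|\le s}\|(\hat\Sigma_*-\Sigma_*)_{JJ'}\|_{op}\le C\varepsilon.$$

The vector $\alpha_R$ is supported on $\mathcal A\setminus S$, which has at most $s$ elements. These bounds therefore make $\alpha_R$ feasible for (4.1) when $C_1$ is large enough. Put $d=\hat\alpha_R-\alpha_R$. Minimality gives $\|d\|_1\le2s^{1/2}\|d\|$. Split $R$ into blocks $J$ of size $s$, in decreasing order of $\|d_k\|$. Then $\sum_J\|d_J\|\le\|d\|+s^{-1/2}\|d\|_1\le3\|d\|$. Consequently,
$$\kappa^{-1}\|d\|^2\le\langle d,\hat\Sigma_*d\rangle+\langle d,(\Sigma_*-\hat\Sigma_*)d\rangle\le6C_1\varepsilon\|d\|+C\varepsilon\|d\|^2.$$
For small $c_0$ this gives $\|d\|\le C\varepsilon$. Hence $\|\hat\alpha_R\|\le C$ and $\|\{\mathcal P^\circ(\hat u,\hat\alpha_R)-\alpha\}_K\|\le C\varepsilon$.

Condition on the first two parts of the data. Regard $\hat u_S$ and $\hat\alpha_R$ as matrices, by expanding their entries in an orthonormal basis of the span of the $\tau_i$. Both have Frobenius norm at most $C$. Apply Lemma A.4 to (A.7), with $\Psi(N)$ the Frobenius norm of the rows of $\Sigma_{SS}^{-1/2}N$ indexed by $K\cap S$. Part (a) of that lemma gives $E\Psi^2\le Cs/n$, and part (b) makes $\Psi\le C\varepsilon$ likely. This proves the bound for $\hat\alpha$ in (A.5).

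*The bias of the higher moments.* Put $w_k^\circ=\mathcal P^\circ(\mathbf e_k,W_R\mathbf e_k)$. By (A.6), the vector $(\Sigma w_k^\circ-\mathbf e_k)_{\mathcal A}$ is supported on $\mathcal A\setminus S$. So (A.8) gives
$$\max_k\|v(w_k^\circ)-v(\Omega\mathbf e_k)\|\le C\varepsilon.$$
Since $\|W_R\|_{op}\le\kappa^2$, the matrix with columns $v(w_k^\circ)$ has operator norm at most $C$. The same is true of the matrix with columns $v(\Omega\mathbf e_k)$. Inequality (A.3), with counting measure, now yields
$$\sum_{k=1}^p\|F\{v(w_k^\circ)\}-r_k\|^2\le C\varepsilon^2.\tag{A.9}$$
This is the step that needs the operator norm bound: the sum over all $p$ coordinates obeys the bound that Lipschitz continuity gives for a single one.

*The effect of Step 3 on the higher moments.* Apply (A.7) jointly to the columns $k\in K$. Here $M_1$ has columns $\Sigma_{SS}^{-1/2}(\mathbf e_k)_S$ and $M_2$ has columns $W_R\mathbf e_k$, so the hypotheses of Lemma A.4 hold. The vector $\xi_k=v(w_k)-v(w_k^\circ)$ is the image of the $k$th column of $N$ under a fixed linear map of norm at most $C$. Put
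$$\Psi(N)^2=\sum_{k\in K}\|F\{v(w_k^\circ)+\xi_k\}-F\{v(w_k^\circ)\}\|^2.$$
Lipschitz continuity of $F$ makes $\Psi$ $C$-Lipschitz on the ball in Lemma A.4(b). By Lemma A.4(a), $\|E\xi_k\xi_k^T\|_{op}\le C/n$. Apply (A.2) for each $k$, with the probability measure restricted to $\mathcal G$. This gives $E\{\Psi^2I(\mathcal G)\}\le Cs/n$. Therefore it is likely that
$$\sum_{k\in K}\|F\{v(w_k)\}-F\{v(w_k^\circ)\}\|^2\le C\varepsilon^2\quad\text{and}\quad\|(w_k)_{k\in K}\|_{op}\le C.\tag{A.10}$$

*The sampling error in Step 4.* Condition on the first three parts of the data, and suppose that (A.10) holds. Put $\sigma_k^2=w_k^T\Sigma w_k\le C$. For a unit vector $b\in\mathbb C^K$, the function
$$f=\sum_{k\in K}b_kh_t(w_k^T\mathbf x,\sigma_k^2)$$
has mean zero. Since $|\partial_zh_t(z,\sigma_k^2)|\le C+|z|$, its gradient with respect to $\Sigma^{-1/2}\mathbf x$ satisfies
$$\|\nabla f\|^2\le C\sum_{k\in K}|b_k|^2\{1+(w_k^T\mathbf x)^2\}.$$
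For a centered function of a standard normal vector and $q\ge2$, one has $\|f\|_{L^q}\le Cq^{1/2}\|\nabla f\|_{L^q}$ [Pisier (1986)]. Here this gives $\|f\|_{L^q}\le Cq$. Thus $f$ and $\tau f$ have subexponential norm at most $C$.

Apply Lemma A.2 to the vector with entries $\tau h_t(w_k^T\mathbf x,\sigma_k^2)$, $k\in K$. By (A.1), its sample mean is likely to be within $C\varepsilon$ of $(F\{v(w_k)\})_{k\in K}$. The case $\tau=1$, $t=0$ makes $\sum_{k\in K}(\hat\sigma_k^2-\sigma_k^2)^2\le C\varepsilon^2$ likely. Since $|\partial h_t/\partial\sigma^2|\le e^{\sigma^2/2}/2$, replacing $\sigma_k^2$ by $\hat\sigma_k^2$ adds an error of at most $C\varepsilon$. Hence
$$\sum_{k\in K}\|\hat r_k-F\{v(w_k)\}\|^2\le C\varepsilon^2$$
is likely. Together with (A.9) and (A.10), this proves (A.5) and part (a).

Now consider part (b). By (A.4), $a\le Cn/(C_3\log p)$, which is at most $s_0$ when $C_3$ is large. Take also $C_3\ge8C_2$, and work on the event of part (a). Suppose that $|S\triangle\mathcal A|\le s$ before an update. This holds at the start, when $S=\varnothing$ and $s=s_0$. Every index misclassified by (4.2) satisfies
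$$\{\hat m_k(S,s)^{1/2}-m_k^{1/2}\}^2\ge2C_2\lambda^2.$$
If there were more than $s/2$ such indices, any $\lfloor s/2\rfloor+1\le s$ of them would contradict part (a). So $|S\triangle\mathcal A|\le s/2$ after the update. By induction the procedure never stops early, and after the update with $s=1$ no error remains. □

PROOF OF THEOREM 4.2. For $j=a,\dots,p$, let $\Pr(Y=1\mid\mathbf x)=\phi(\beta_j^T\mathbf x)$, where $\phi$ is the logistic function and
$$\beta_j=\delta(\mathbf e_1+\dots+\mathbf e_{a-1}+\mathbf e_j).$$
If $a\delta^2\le1$, Stein's identity gives $\alpha_k=\delta E\phi'(\beta_j^T\mathbf x)\ge c'\delta$ for each active $k$. Take $\delta=\mu^{1/2}/c'$, which is allowed when $\mu\le c/a$ and $c$ is small. Then every active utility is at least $\mu$.

These models have more than $p/2$ distinct active sets. Since $\phi'\le1/4$, the Kullback–Leibler divergence between any two of them is at most $\kappa\delta^2/4$ per observation. By Fano's inequality, the largest error probability is at least
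$$1-\frac{n\kappa\delta^2+\log2}{\log(p/2)}.$$
This is at least $1/2$ when $p\ge32$ and $n\le c\log p/\mu$ with $c$ small. □
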